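\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\DS}{\mathscr{S}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Scoring Functions for Optimal Transport Barycentres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Savage's theorem identifies the Bregman divergences as the only scoring functions that elicit the mean. We solve the corresponding problem for the Wasserstein barycentre. In dimension $d\ge2$, the continuous consistent scores are generated by one convex function of $d+1$ variables. Each is the sum of a Bregman divergence between means and standard deviations and a prescribed multiple of the squared Wasserstein distance between the standardised distributions. On the real line, by contrast, the generator may depend on the entire quantile function. We extend the classification to all Bregman-Wasserstein barycentres, and prove that the $p$-Wasserstein barycentre with $p\neq2$ and $d\ge2$ has essentially only one continuous consistent score.

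We further show that, for $d\ge2$, the only continuous features of the Wasserstein barycentre with finite elicitation complexity are functions of its mean. The scores that we find are asymmetric divergences which share the optimal couplings of the Wasserstein distance, and they yield explicit worst-case distortion risk measures in any dimension.
\end{abstract}

\noindent\textbf{Key words.} Wasserstein barycentre, elicitability, scoring functions, Bregman-Wasserstein divergence, Osband's principle, elicitation complexity

\section{Introduction}

This work determines which divergences between distributions are scoring functions for optimal transport (OT) barycentres. The Wasserstein barycentre of a random distribution $\nu$, introduced in \cite{AC}, is the minimiser of $\mu\mapsto\E[W_2^2(\mu,\nu)]$. It is a standard average of histograms, images, and point clouds, and it is the target of regression with distribution-valued responses; see \cite{PZ} and \cite{PM}. Fitting or comparing forecasts of a barycentre requires a loss function whose expectation is minimised by the barycentre.

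Such losses are called consistent scoring functions, and finding all of them is a basic problem in the theory of elicitability \cite{Gneiting}. The choice matters, since two consistent scores may rank imperfect forecasts differently \cite{Patton}. For the mean, the answer is due to Savage \cite{Savage}, see also \cite{BGW}: the consistent scores are the Bregman divergences. Pesenti and Vanduffel \cite{PV} brought this theory into OT. Taking consistent scores as cost functions, they obtain asymmetric Monge-Kantorovich (MK) divergences, among them the Bregman-Wasserstein (BW) divergences of \cite{CJ,RW}, and they show that on the real line a single coupling is optimal for whole families of scores. This invites a second step, which is to read an MK divergence as a scoring function in its own right, with distributions as forecast and observation. On the real line, their result implies that every BW divergence elicits the Wasserstein barycentre. Thus the BW divergences appear to be to $W_2^2$ what the Bregman divergences are to the squared loss. We show that this fails in every dimension $d\ge2$, and we find the family that takes their place.

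To state the main result, let $m_\mu$ be the mean of a distribution $\mu$ on $\R^d$, let $\sigma_\mu^2=\int|z-m_\mu|^2\,\mu(dz)$, and let $\hat\mu$ be the standardised distribution. For $d\ge2$, Theorem~\ref{thm:W2} shows that the continuous consistent scores for the Wasserstein barycentre are, up to a function of the observation $\nu$, exactly
\begin{equation}\label{eq:main}
\DD_\Phi(\mu,\nu):=B_\Phi\big((m_\nu,\sigma_\nu),(m_\mu,\sigma_\mu)\big)+\tfrac12\,\partial_\sigma\Phi(m_\mu,\sigma_\mu)\,\sigma_\nu\,W_2^2(\hat\mu,\hat\nu)\,.
\end{equation}
Here $\Phi$ is a differentiable convex function on $\R^{d+1}$ that is even in its last variable, and $B_\Phi$ is its Bregman divergence. Errors in location and scale may therefore be penalised asymmetrically, while errors in shape can be measured by the Wasserstein distance only. We derive this from a classification for all BW barycentres. For a second class of costs, which includes $|z-y|^p$ with $p\in(1,\infty)\setminus\{2\}$, even the freedom in location and scale disappears. The same method shows that features such as the covariance matrix of the Wasserstein barycentre cannot be recovered from any finite-dimensional identifiable functional. We assume no differentiability of the scores. We do assume that they are continuous and defined on all compactly supported distributions, so scores defined only for densities or on a parametric family are not covered.

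Several ingredients have predecessors. The divergences \eqref{eq:main} belong to the transport Bregman divergences of \cite{Li}, which are defined for general displacement convex functionals. Their consistency is closely related to the joint elicitation of a functional and its Bayes risk \cite{FZ,FK}, and it reflects the splitting of Wasserstein space into $\R^d$ and a cone \cite{TY}. The main point here is that there are no further scores. The proof uses a version of Osband's principle \cite{Osband,FZ}, in which an envelope argument as in \cite{MS} replaces differentiability, together with the ties between optimal assignments that occur when $d\ge2$. Inverse OT, see \cite{GGM,PPT}, studies the different problem of recovering a cost function from optimal values or couplings; we do not assume that the unknown score is a transport cost. To our knowledge, the scores of a multivariate OT barycentre have not been classified before.

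Section~\ref{sec:setup} introduces barycentres and their scores and establishes Osband's principle for point clouds. The classification is proved in Section~\ref{sec:scores}, first for Bregman costs and then for non-degenerate costs. Section~\ref{sec:app} treats elicitation complexity and worst-case portfolio risk.

\section{Barycentres as elicitable functionals}\label{sec:setup}

\subsection{Monge-Kantorovich divergences and their barycentres}

Let $\M$ be the set of compactly supported probability measures on $\R^d$. We write $\mu_j\to\mu$ if $\mu_j$ converges weakly to $\mu$ and all supports lie in one ball. Continuity on $\M$ refers to this convergence, and it is implied by continuity in $W_p$ for any $p<\infty$. Random vectors are bounded and live on an atomless probability space. For a differentiable function $f$ we set $B_f(y,z):=f(y)-f(z)-\nabla f(z)\cdot(y-z)$.

\begin{assumption}[Ground scores]\label{asm:s}
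The ground score $s\colon\R^d\times\R^d\to[0,\infty)$ is continuous, vanishes exactly on the diagonal, and is of one of the following types.
\begin{enumerate}[label=$(\roman*)$]
\item \emph{Bregman:} $s(z,y)=B_\phi(y,z)$, where $\phi\colon\R^d\to\R$ is differentiable and strictly convex.
\item \emph{Non-degenerate:} $d\ge2$, and $s$ is strictly convex in $z$ and real-analytic on $\{z\neq y\}$. For each $z$, the functions $1$, $\partial_{z_a}s(z,\cdot)$ for $a\le d$, and $\partial_{z_a}\partial_{z_b}s(z,\cdot)$ for $a\le b\le d$ are linearly independent on $\R^d\setminus\{z\}$.
\end{enumerate}
\end{assumption}
For both types, $s(z,y)$ increases as $z$ moves away from $y$ along a ray.

\begin{definition}[MK divergence and barycentre]
The MK divergence induced by $s$ is
\[
\DS(\mu,\nu):=\min\big\{\E[s(X,Y)]~:~X\sim\mu,\ Y\sim\nu\big\}\,,\qquad\mu,\nu\in\M\,.
\]
A \emph{population} is a finitely supported probability measure $P=\sum_kw_k\delta_{\nu_k}$ on $\M$, with all $w_k>0$. A \emph{barycentre} of $P$ is a minimiser of $\sum_kw_k\DS(\cdot,\nu_k)$ over $\M$.
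\end{definition}
This is the divergence of \cite{PV}, written with the forecast as its first argument. It is continuous, and it vanishes only if $\mu=\nu$. Bregman ground scores give the BW divergences, and $\phi=|\cdot|^2$ gives $W_2^2$ and the Wasserstein barycentre. We recall the multi-marginal description of their barycentres.

\begin{proposition}[BW barycentres -- cf.\ \cite{AC,CE}]\label{prop:bar}
Let $s$ be Bregman, and for $Y_k\sim\nu_k$ write $\bar Y:=\sum_kw_kY_k$. The barycentres of $P$ are the laws of $\bar Y$ under those couplings that maximise $\E[\phi(\bar Y)]$. If the law of $X$ is a barycentre and every pair $(X,Y_k)$ is optimal, then $X=\bar Y$.
\end{proposition}
\begin{proof}
By gluing, finding a barycentre amounts to minimising
\[
\sum_kw_k\E[s(X,Y_k)]=\sum_kw_k\int\phi\,d\nu_k-\E[\phi(\bar Y)]+\E[s(X,\bar Y)]
\]
jointly over $X$ and the coupling of the $Y_k$. Both claims follow.
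\end{proof}

\subsection{Scoring functions for barycentres}

\begin{definition}[Consistent score]
A map $S\colon\M\times\M\to\R$ is \emph{consistent} if, for every population, every barycentre minimises $\sum_kw_kS(\cdot,\nu_k)$. It is \emph{strictly consistent} if in addition there are no other minimisers.
\end{definition}
Adding a function of $\nu$ to $S$ does not affect consistency. The population $\delta_\nu$ shows that a consistent score satisfies
\begin{equation}\label{eq:nonneg}
S(\mu,\nu)\ge S(\nu,\nu)\,,\qquad\mu,\nu\in\M\,.
\end{equation}
It would be equivalent to require consistency only for populations with a unique barycentre. Indeed, a barycentre $\mu$ of $P$ is the unique barycentre of $(1-\ep)P+\ep\delta_\mu$, and one may let $\ep\to0$.

\subsection{Osband's principle for point clouds}

Fix $n\ge2$. We call $x\in\C:=(\R^d)^n$ a \emph{cloud}, set $\mu_x:=\frac1n\sum_i\delta_{x_i}$, and abbreviate $S(\mu_x,\mu_y)$ to $S(x,y)$, and likewise for other functions on $\M$. Let $\C^*$ be the set of clouds with distinct points, and $\C_0$ the subspace of clouds with mean zero. If $d\ge2$, then $\C^*$ and $\C^*\cap\C_0$ are connected, as they are complements of finitely many subspaces of codimension $d$. As $n$ varies, the pairs $(\mu_x,\mu_y)$ with $x,y\in\C^*$ are dense in $\M\times\M$.

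For a permutation $\pi$ let $\pi y:=(y_{\pi(i)})_i$. Denote by $K(x)$ the set of clouds $y$ for which the identity is the unique minimiser of $\pi\mapsto\sum_is(x_i,y_{\pi(i)})$. The relation $y\in K(x)$ is open in $(x,y)$ and implies $\DS(x,y)=\frac1n\sum_is(x_i,y_i)$. It also yields a vector $\psi\in\R^n$ with
\begin{equation}\label{eq:pot}
s(x_i,y_i)-\psi_i<s(x_i,y_j)-\psi_j\qquad\text{for all }j\neq i\,.
\end{equation}
To see this, lower all off-diagonal costs slightly and take a dual solution of the assignment problem.

The first-order condition for a barycentre is in general not sufficient for optimality. The next lemma shows that it is sufficient when distant observations carry little weight.

\begin{lemma}[Barycentres of clouds]\label{lem:bar}
Every $x^0\in\C^*$ is the centre of an open ball $N\subset\C^*$ with the following properties. For each $\bar x\in N$ we have $N\subset K(\bar x)$, and for each finite $\Y\subset K(\bar x)$ there is $\ep>0$ such that the following holds. Let a population consist of clouds $y^k\in N\cup\Y$ with weights $w_k$, where those outside $N$ have total weight at most $\ep$. If $|x-\bar x|\le\ep$ and each $x_i$ minimises $f_i:=\sum_kw_ks(\cdot,y_i^k)$, then $\mu_x$ is the unique barycentre.
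\end{lemma}

\begin{proof}
Choose $r,\delta>0$ such that the closed balls $U_i$ of radius $r$ around the points $x^0_i$ are disjoint and
\begin{equation}\label{eq:gap}
s(z,y')\ge s(z,y)+\delta\qquad\text{for }z,y\in U_i,\ y'\in U_j,\ j\ne i\,.
\end{equation}
By monotonicity along rays, we may decrease $\delta$ so that $s(z,y)\ge\delta$ whenever $z\notin U_i$ and $|y-x_i^0|\le r/2$. Let $N$ have radius at most $r/2$ and be so small that $s(x_i,y_i)\le\delta/4$ for all $x,y\in N$. By \eqref{eq:gap}, $N\subset K(\bar x)$ for all $\bar x\in N$.

Fix $\bar x$ and $\Y$. The positive constants $\eta,c,C$ below do not depend on the population. For $y^k\notin N$, let $\psi^k$ satisfy \eqref{eq:pot} at $\bar x$. These finitely many inequalities persist if $\bar x_i$ is moved by at most some $\eta$. To all $y^k\in N$ we assign one common vector $\psi^k=\chi$, determined by
\[
\sum_kw_k\psi_i^k=f_i(x_i)\,,\qquad i=1,\dots,n\,.
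\]
For small $\ep$ we have $x\in N$ and $|\chi_i|\le\delta/4+C\ep\le\delta/3$. Define
\[
u_k(z):=\min_j\big\{s(z,y_j^k)-\psi_j^k\big\}\,,\qquad u:=\sum_kw_ku_k\,.
\]
We claim that, for small $\ep$, the function $u$ vanishes at the points $x_i$ and is positive elsewhere.

Outside $\bigcup_iU_i$ we have $u\ge(1-\ep)\,2\delta/3-C\ep>0$. Let $z\in U_i$. By \eqref{eq:gap}, for $y^k\in N$ the minimum in $u_k(z)$ is attained only at $j=i$. If $|z-\bar x_i|\le\eta$, this holds for all $k$. Then $u(z)=f_i(z)-f_i(x_i)$, which is positive unless $z=x_i$. If $|z-\bar x_i|>\eta$ and $\ep\le\eta/2$, then $|z-x_i|\ge\eta/2$ and
\[
u(z)\ge f_i(z)-f_i(x_i)-C\ep\ge c-C\ep>0\,.
\]
The bound $c$ follows by compactness. Indeed, $f_i(z)-f_i(x_i)$ equals $s(z,x_i)$ if $s$ is Bregman, and in the strictly convex case it is at least $f_i(z)+f_i(x_i)-2f_i(\frac{z+x_i}2)$. This proves the claim.

For any $\mu\in\M$ we have $\DS(\mu,\mu_{y^k})\ge\int u_k\,d\mu+\frac1n\sum_j\psi_j^k$, and hence
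\[
\sum_kw_k\DS(\mu,\mu_{y^k})\ge\int u\,d\mu+\frac1n\sum_if_i(x_i)\ge\sum_kw_k\DS(x,y^k)\,.
\]
Equality forces $\mu$ to be carried by the points $x_i$, and an optimal coupling to send $x_i$ only to $y_i^k$. Thus it forces $\mu=\mu_x$.
\end{proof}

Define $V(x,y)\in\C$ by $V_i:=x_i-y_i$ if $s$ is Bregman, and by $V_i:=\nabla_zs(x_i,y_i)$ if $s$ is non-degenerate. We call $y$ \emph{admissible} at $x$ if $y\in K(x)$ and, in the non-degenerate case, $y_i\ne x_i$ for all $i$. This is an open condition, under which $V$ is smooth. If $\sum_kw_kV(x,y^k)=0$ with positive weights, then each $x_i$ minimises $f_i$.

\begin{lemma}[Osband's principle for continuous scores]\label{lem:osband}
Let $S$ be continuous and consistent, and let finitely many clouds $y^k$ be admissible at $\bar x\in\C^*$. Let $\beta_k$ be smooth real functions with $\sum_k\beta_k(x)V(x,y^k)=0$ near $\bar x$. Then, near $\bar x$, the function $\sum_k\beta_k(x)S(x,y^k)$ is continuously differentiable with gradient $\sum_kS(x,y^k)\nabla\beta_k(x)$. In particular, $\sum_k\beta_k\nabla_xS(\cdot,y^k)=0$ in the sense of generalised functions.
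\end{lemma}

\begin{proof}
Let $N$ be the ball of Lemma~\ref{lem:bar} around $\bar x$. For any non-zero $\xi\in\C$ there is an admissible $y\in N$ with $\ip{V(\bar x,y)}{\xi}>0$. It suffices to take $y_i=\bar x_i-t\xi_i$ with $t>0$ small whenever $\xi_i\ne0$, because $V_i\cdot(\bar x_i-y_i)>0$ for $y_i\ne\bar x_i$. By compactness of the unit sphere, finitely many of these vectors $V(\bar x,y)$ generate $\C$ as a convex cone. We append the corresponding clouds to the list, with $\beta_k=0$.

The appended vectors span $\C$ and satisfy a linear relation with strictly positive coefficients. Perturbing it, we obtain smooth strictly positive functions $w_k$ with $\sum_kw_k(x)V(x,y^k)=0$ near $\bar x$, for which the original clouds have arbitrarily small relative weight. By Lemma~\ref{lem:bar}, $\mu_x$ is the barycentre for the normalised weights $w(x)$. For $L(x):=\sum_kw_k(x)S(x,y^k)$, consistency at $x$ and at $x'$ gives
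\[
\sum_k\big(w_k(x')-w_k(x)\big)S(x',y^k)\le L(x')-L(x)\le\sum_k\big(w_k(x')-w_k(x)\big)S(x,y^k)\,.
\]
As $S$ is continuous, the assertion holds with $w$ in place of $\beta$. The same argument applies to $w+t\beta$ for small $t>0$, and subtracting the two identities completes the proof.
\end{proof}

\section{Consistent scores for MK barycentres}\label{sec:scores}

We begin with Bregman ground scores, for which the first step is the same in all dimensions. For a cloud $x$ write $p_i:=\nabla\phi(x_i)$. Then
\[
K(x)=\big\{y~:~\ip py>\ip p{\pi y}\text{ for all }\pi\ne\mathrm{id}\big\}\,.
\]
For $x\in\C^*$ this is a non-empty open convex cone. Its closure $\bar K(x)$ is given by the weak inequalities, and it contains a relabelling of every cloud.

\begin{lemma}[Piecewise affine scores]\label{lem:affine}
Let $s$ be Bregman, let $S$ be continuous and consistent, and set $S_0(\mu,\nu):=S(\mu,\nu)-S(\delta_0,\nu)$. For every $x\in\C^*$, the function $S_0(x,\cdot)$ is affine on $\bar K(x)$.
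\end{lemma}

\begin{proof}
The map $\nabla\phi$ is a homeomorphism onto an open convex set \cite[Theorem 26.5]{Rock}. We may thus define clouds $x^t$, $t\in[0,1]$, by $\nabla\phi(x_i^t)=(1-t)\nabla\phi(0)+tp_i$. For $t>0$ we have $x^t\in\C^*$ and $K(x^t)=K(x)$. Let $y,y'\in K(x)$ and $\alpha\in[0,1]$. By Lemma~\ref{lem:osband} with constant coefficients,
\[
\alpha S_0(x^t,y)+(1-\alpha)S_0(x^t,y')-S_0\big(x^t,\alpha y+(1-\alpha)y'\big)
\]
is locally constant in $t\in(0,1]$. It tends to zero as $t\to0$, since $\mu_{x^t}\to\delta_0$, and so it vanishes at $t=1$. Continuity extends the claim to $\bar K(x)$.
\end{proof}

\subsection{Bregman ground scores on the real line}

Let $d=1$ and let $Q_\mu$ be the quantile function of $\mu$. By \cite{PV}, the comonotonic coupling is optimal for every BW divergence, so that $\DS(\mu,\nu)=\int_0^1B_\phi(Q_\nu(u),Q_\mu(u))\,du$. Hence the barycentre has quantile function $\sum_kw_kQ_{\nu_k}$, whatever $\phi$ is. The following result is therefore a version of Savage's theorem for linear functionals, cf.\ \cite{AF}. We include it for comparison.

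\begin{theorem}[Scores on the real line]\label{thm:line}
Let $d=1$ and let $s$ be Bregman. A continuous score $S$ is consistent if and only if
\[
S(\mu,\nu)=S(\nu,\nu)+\Theta(Q_\nu)-\Theta(Q_\mu)-\Lambda_\mu(Q_\nu-Q_\mu)\,,
\]
where $\Theta$ is convex on the cone of bounded quantile functions, and the linear functional $\Lambda_\mu$ on the span of this cone is a subgradient of $\Theta$ at $Q_\mu$.
\end{theorem}

\begin{proof}
Sufficiency follows by averaging over $\nu$ and using the subgradient inequality. Conversely, $\bar K(x)$ consists of the clouds that are ordered like $x$. By Lemma~\ref{lem:affine} and approximation with step functions, $S_0(\mu,\nu)$ is affine in $Q_\nu$ for every $\mu$. Let $-\Lambda_\mu$ be its linear part and set $\Theta(Q_\mu):=-S_0(\mu,\mu)$. This gives the formula. By \eqref{eq:nonneg}, $\Lambda_\mu$ is a subgradient at $Q_\mu$ for every $\mu$, and so $\Theta$ is convex.
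\end{proof}

\subsection{Bregman ground scores in higher dimensions}

Let $d\ge2$. We associate with $\mu\in\M$ the moments
\[
\theta_\mu:=(m_\mu,v_\mu)\in D:=\{(m,v):v\ge\phi(m)\}\,,\qquad v_\mu:=\int\phi\,d\mu\,.
\]
They lie in the interior of $D$ unless $\mu$ is a point mass. For fixed $m$, the function $\xi\mapsto\frac1n\sum_i\phi(m+\xi_i)$ on $\C_0$ is strictly convex and minimal at $0$, so it increases strictly from $\phi(m)$ to $\infty$ along each ray. Thus every interior point of $D$ is attained by infinitely many measures $\mu_x$ with $x\in\C^*$.

Let $\Psi\colon D\to\R$ be continuous, and continuously differentiable in the interior. Define $\Theta(X):=\Psi(\E[X],\E[\phi(X)])$ and, if $\mu$ is not a point mass,
\begin{equation}\label{eq:SPsi}
S_\Psi(\mu,\nu):=B_\Psi(\theta_\nu,\theta_\mu)+\partial_v\Psi(\theta_\mu)\,\DS(\mu,\nu)\,.
\end{equation}
The directional derivative of $\Theta$ at a non-constant $X\sim\mu$ is
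$\Theta'(X)Z=\nabla_m\Psi(\theta_\mu)\cdot\E[Z]+\partial_v\Psi(\theta_\mu)\E[\nabla\phi(X)\cdot Z]$. For $Y\sim\nu$ we therefore have
\begin{equation}\label{eq:lift}
B_\Theta(Y,X):=\Theta(Y)-\Theta(X)-\Theta'(X)(Y-X)=B_\Psi(\theta_\nu,\theta_\mu)+\partial_v\Psi(\theta_\mu)\,\E[s(X,Y)]\,.
\end{equation}

\begin{lemma}[Convex generators]\label{lem:convex}
The functional $\Theta$ is convex if and only if $S_\Psi\ge0$. In that case $\partial_v\Psi\ge0$ and
\[
S_\Psi(\mu,\nu)=\min\big\{B_\Theta(Y,X)~:~X\sim\mu,\ Y\sim\nu\big\}\,,
\]
where the minimum is attained by every coupling that is optimal for $\DS$.
\end{lemma}

\begin{proof}
If $\Theta$ is convex, then \eqref{eq:lift} for an optimal pair gives $S_\Psi\ge0$. If $S_\Psi\ge0$, choosing $\nu\ne\mu$ with $\theta_\nu=\theta_\mu$ gives $\partial_v\Psi\ge0$. The representation as a minimum then follows from \eqref{eq:lift}. Hence $B_\Theta(Y,X)\ge0$ for all $Y$ and all non-constant $X$, and by continuity $\Theta$ is convex.
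\end{proof}

\begin{theorem}[Scores for BW barycentres]\label{thm:BW}
Let $d\ge2$ and let $s$ be Bregman. A continuous score $S$ is consistent if and only if there is a function $\Psi$ as above, with $\Theta$ convex, such that
\begin{equation}\label{eq:rep}
S(\mu,\nu)=S(\nu,\nu)+S_\Psi(\mu,\nu)
\end{equation}
for all $\nu\in\M$ and all $\mu\in\M$ that are not point masses.
\end{theorem}

\begin{proof}
Steps 1 to 3 prove necessity, and Step 4 proves sufficiency.

\emph{Step 1: ties between assignments.} Let $T(\mu):=-S_0(\mu,\mu)$, which is continuous on $\M$. By Lemma~\ref{lem:affine}, for each $x\in\C^*$ there is $g(x)\in\C$ with
\begin{equation}\label{eq:g}
S_0(x,y)=-T(x)-\tfrac1n\ip{g(x)}{y-x}\,,\qquad y\in\bar K(x)\,.
\end{equation}
The map $g$ is continuous, because on a ball $N$ from Lemma~\ref{lem:bar} it is determined by the values of $S_0(x,\cdot)$ at the vertices of a fixed simplex in $N$.

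Fix $i\ne j$ and a vector $e\in\R^d$ orthogonal to $p_i-p_j$. Define the cloud $y$ by $y_l:=e$ if $l=i$ or $e\cdot p_l>e\cdot p_i$, and $y_l:=0$ otherwise. Let $\tau$ be the transposition of $i$ and $j$. Both $y$ and $\tau y$ assign the point $e$ to indices with the largest values of $e\cdot p_l$, so both belong to $\bar K(x)$. Since they represent the same distribution, \eqref{eq:g} gives $(g_i-g_j)\cdot e=0$. Hence $g_i-g_j=\lambda_{ij}(p_i-p_j)$ for some $\lambda_{ij}=\lambda_{ji}\in\R$. For any three indices,
\[
\lambda_{ij}(p_i-p_j)+\lambda_{jl}(p_j-p_l)+\lambda_{li}(p_l-p_i)=0\,.
\]
If no three of the $p_i$ are collinear, all $\lambda_{ij}$ therefore coincide. Such clouds are dense because $d\ge2$. By continuity of $g$, there are continuous maps $\lambda$ and $b$ on $\C^*$ with
\begin{equation}\label{eq:homothety}
g_i(x)=b(x)+\lambda(x)\nabla\phi(x_i)\,,\qquad i=1,\dots,n\,.
\end{equation}
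For $y\in\bar K(x)$ we have $\frac1n\ip p{y-x}=v_y-v_x-\DS(x,y)$. As every cloud has a relabelling in $\bar K(x)$, we obtain for all $x\in\C^*$ and $y\in\C$
\begin{equation}\label{eq:almost}
S_0(x,y)=-T(x)-b(x)\cdot(m_y-m_x)-\lambda(x)\big(v_y-v_x-\DS(x,y)\big)\,.
\end{equation}

\emph{Step 2: reduction to moments.} For $x,y$ in a ball $N$, \eqref{eq:nonneg} and \eqref{eq:g} give
\[
\tfrac1n\ip{g(x)}{y-x}\le T(y)-T(x)\le\tfrac1n\ip{g(y)}{y-x}\,.
\]
Thus $T$ is continuously differentiable on $\C^*$ with gradient $g/n$. By \eqref{eq:homothety},
\begin{equation}\label{eq:dT}
dT=b\cdot dm+\lambda\,dv\qquad\text{on }\C^*.
\end{equation}
As the $p_i$ are not all equal, $x\mapsto\theta_x$ is a $C^1$ submersion of $\C^*$ onto the interior of $D$. Each of its fibres is, after centring, the image of the connected cone $\C^*\cap\C_0$ under radial projection, and so it is connected. By \eqref{eq:dT}, $T$ is constant on the fibres. Hence $T(x)=\Psi(\theta_x)$ for a $C^1$ function $\Psi$ on the interior of $D$, and $(b,\lambda)=\nabla\Psi(\theta_x)$.

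\emph{Step 3: general distributions.} By continuity, $T(x)=\Psi(\theta_x)$ for every cloud that is not a point mass. A cloud of $n$ points is also a cloud of $nn'$ points, so $\Psi$ does not depend on $n$. Set $\Psi(m,\phi(m)):=T(\delta_m)$. Two-point clouds whose moments tend to $(m,\phi(m))$ converge to $\delta_m$, so $\Psi$ is continuous on $D$. Now \eqref{eq:almost} is the identity \eqref{eq:rep} for clouds, and it extends by density. By \eqref{eq:nonneg} and Lemma~\ref{lem:convex}, $\Theta$ is convex.

\emph{Step 4: sufficiency.} It is enough to show that the continuous score $R(\mu,\nu):=S(\mu,\nu)-S(\nu,\nu)-\Psi(\theta_\nu)$ is consistent. Let $\mu^*$ be a barycentre of $P$. Let $X\sim\mu$ be non-constant, and let each $Y_k\sim\nu_k$ be optimally coupled with $X$. By \eqref{eq:lift},
\begin{equation}\label{eq:chain}
\sum_kw_kR(\mu,\nu_k)=-\Theta(X)-\Theta'(X)(\bar Y-X)\ge-\Theta(\bar Y)\ge-\Psi(\theta_{\mu^*})\,.
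\end{equation}
The first inequality is convexity. The second holds because $\partial_v\Psi\ge0$ and, by Proposition~\ref{prop:bar}, $\E[\bar Y]=m_{\mu^*}$ and $\E[\phi(\bar Y)]\le v_{\mu^*}$. The resulting lower bound extends to point masses $\mu$ by continuity.

If $\mu^*$ is not a point mass, it attains the bound, as then $X=\bar Y$. If it is a point mass, then $\bar Y$ is constant for every coupling, including the independent one, so all $\nu_k$ are point masses. The map $y\mapsto R(\mu,\delta_y)$ is affine when $\mu$ is not a point mass, and by continuity also for $\mu=\mu^*$. Hence $\sum_kw_kR(\mu^*,\nu_k)=R(\mu^*,\mu^*)=-\Psi(\theta_{\mu^*})$.
\end{proof}

On the real line all BW divergences elicit the same functional. In higher dimensions, the barycentre determines the divergence up to a factor.

\begin{corollary}[BW divergences as scores]
Let $d\ge2$, and let $\phi$ and $\tilde\phi$ be differentiable and strictly convex. The BW divergence of $\tilde\phi$ is consistent for the BW barycentre of $\phi$ if and only if $\tilde\phi-\lambda\phi$ is affine for some $\lambda>0$.
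\end{corollary}

\begin{proof}
For this score, taking $y$ near $x$ in \eqref{eq:g} gives $g_i(x)=\nabla\tilde\phi(x_i)-\nabla\tilde\phi(0)$. In \eqref{eq:homothety} with $n=3$, the points $x_1,x_2$ determine $b$ and $\lambda$. Varying $x_3$ shows that $\nabla\tilde\phi-\lambda\nabla\phi$ is constant, and $\lambda>0$ by strict convexity. The converse is clear.
\end{proof}

\subsection{The squared loss}

We now take $\phi=|\cdot|^2$. The standardised distribution $\hat\mu$ is the law of $\hat X:=(X-m_\mu)/\sigma_\mu$ for $X\sim\mu$. The last term of \eqref{eq:main} is read as zero if $\mu$ or $\nu$ is a point mass.

\begin{theorem}[Scores for the Wasserstein barycentre]\label{thm:W2}
Let $d\ge2$. The continuous consistent scores for the Wasserstein barycentre are exactly the maps $S(\mu,\nu)=\DD_\Phi(\mu,\nu)+a(\nu)$, where $a$ is continuous and $\Phi\colon\R^d\times\R\to\R$ is convex, differentiable, and even in its last variable. Such a score is strictly consistent if and only if $\Phi$ is strictly convex.
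\end{theorem}

\begin{proof}
Put $\Phi(m,\sigma):=\Psi(m,|m|^2+\sigma^2)$, so that $\Theta(X)=\Phi(m_\mu,\sigma_\mu)$ for $X\sim\mu$. If $\Theta$ is convex, then so is $\Phi$, by restriction to the vectors $m+\sigma\hat X$ with $\hat X$ fixed. The converse holds because an even convex function increases on $[0,\infty)$ and the standard deviation is a seminorm. For non-constant $X\sim\mu$ we have $\Theta'(X)Z=\nabla_m\Phi\cdot\E[Z]+\partial_\sigma\Phi\,\E[\hat X\cdot Z]$, with derivatives taken at $(m_\mu,\sigma_\mu)$. Thus
\begin{equation}\label{eq:liftW}
B_\Theta(Y,X)=B_\Phi\big((m_\nu,\sigma_\nu),(m_\mu,\sigma_\mu)\big)+\tfrac12\,\partial_\sigma\Phi\;\sigma_\nu\,\E\big[|\hat X-\hat Y|^2\big]\,.
\end{equation}
Standardisation preserves optimal couplings, so $S_\Psi=\DD_\Phi$.

It remains to translate continuity of $S$ at point masses. With $R$ as in Step 4 above,
\[
R(\mu,\delta_0)-R(\mu,\nu)=\nabla_m\Phi\cdot m_\nu+\partial_\sigma\Phi\;\sigma_\nu\big(1-\tfrac12W_2^2(\hat\mu,\hat\nu)\big)\,.
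\]
Taking point masses for $\nu$ shows that $\nabla_m\Phi$ extends continuously to $\sigma=0$. Next, let $\nu$ and $\nu'$ be uniform on $\{\pm e\}$ and $\{\pm e'\}$, where $e,e'$ are orthonormal. The right-hand side equals $\partial_\sigma\Phi$ if $\hat\mu=\nu$, and zero if $\hat\mu=\nu'$. In both cases $\mu\to\delta_m$ as $(m_\mu,\sigma_\mu)\to(m,0)$, and hence $\partial_\sigma\Phi\to0$. So $\Phi$ is continuously differentiable on $\R^{d+1}$. Conversely, $\DD_\Phi$ is continuous for every $\Phi$ as in the statement, because $\partial_\sigma\Phi(m,0)=0$ and $W_2^2(\hat\mu,\hat\nu)\le2$. The first claim now follows from Theorem~\ref{thm:BW}.

Let $\Phi$ be strictly convex, so that $\partial_\sigma\Phi>0$ for $\sigma>0$. Both \eqref{eq:chain} and \eqref{eq:liftW} also hold for constant $X$, with $\Theta'(X)Z=\nabla_m\Phi\cdot\E[Z]$. If $\mu$ minimises the expected score, then both inequalities in \eqref{eq:chain} are equalities. The first gives $X=\bar Y$ by \eqref{eq:liftW}, and the second shows that $\E[|\bar Y|^2]$ is maximal. Thus $\mu$ is a barycentre. Conversely, strict consistency gives $\DD_\Phi(\mu,\nu)>0$ for $\mu\ne\nu$. On a location-scale family this says that $\Phi$ is strictly convex on $\{\sigma\ge0\}$, and by symmetry it is strictly convex everywhere.
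\end{proof}

The choice $\Phi(m,\sigma)=|m|^2+\sigma^2$ gives $W_2^2$. Other choices are in general asymmetric, yet by Lemma~\ref{lem:convex} all of them are attained by the optimal couplings of $W_2$. If two forecasts have the same mean and the same standard deviation, then every continuous strictly consistent score ranks them as $W_2^2$ does. Moreover, \eqref{eq:main} can be solved for $W_2^2(\hat\mu,\hat\nu)$ when $\Phi$ is strictly convex, so no such score avoids the computation of the Wasserstein distance.

\subsection{Non-degenerate ground scores}

The additional scores found above stem from the moments $\theta_\mu$, which are particular to the Bregman case. For non-degenerate ground scores nothing of this kind remains.

\begin{theorem}[Uniqueness of the score]\label{thm:unique}
Let $s$ be non-degenerate. A continuous score $S$ is consistent if and only if $S(\mu,\nu)=S(\nu,\nu)+\lambda\,\DS(\mu,\nu)$ for a constant $\lambda\ge0$.
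\end{theorem}

\begin{proof}
Only necessity needs proof. Let $M(x,y)$ be the Jacobian of $V(\cdot,y)$. It lies in the space $\mathsf B$ of symmetric block-diagonal matrices with $n$ blocks of size $d$. For $\bar x\in\C^*$, the pairs $(V,M)(\bar x,y)$ with $y$ admissible span $\C\times\mathsf B$. Indeed, a linear form annihilating them gives an identity $\sum_iF_i(y_i)=0$ on a product of open sets, where $F_i$ is a linear combination of first and second $z$-derivatives of $s(\bar x_i,\cdot)$. Each $F_i$ is then constant on an open set, and by analyticity on $\R^d\setminus\{\bar x_i\}$. By Assumption~\ref{asm:s}$(ii)$, the form is zero.

Choose admissible clouds $e^l$ such that the vectors $V(x,e^l)$ form a basis of $\C$ for $x$ near $\bar x$. Define a matrix $H$ of generalised functions by $\nabla_xS(\cdot,e^l)=HV(\cdot,e^l)$ for all $l$. Expanding $V(x,y)$ in this basis, Lemma~\ref{lem:osband} gives
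\begin{equation}\label{eq:H}
\nabla_xS(\cdot,y)=HV(\cdot,y)
\end{equation}
wherever $y$ is admissible. This property determines $H$ locally, so $H$ is well defined on all of $\C^*$. Let $a,b,c$ range over the $nd$ coordinates of $\C$. The symmetry of second derivatives in \eqref{eq:H} yields
\begin{equation}\label{eq:curl}
\sum_c\big(\partial_bH_{ac}-\partial_aH_{bc}\big)V_c+\big(HM-MH^\top\big)_{ab}=0\,.
\end{equation}
Near $\bar x$, every constant pair in $\C\times\mathsf B$ is a linear combination, with smooth coefficients, of finitely many pairs $(V,M)(\cdot,y)$. Thus \eqref{eq:curl} holds for all constant pairs.

The pair $(0,I)$ shows that $H$ is symmetric. The pairs $(0,M)$ then show that $H$ commutes with every matrix in $\mathsf B$, so that $H=\mathrm{diag}(\lambda_1I_d,\dots,\lambda_nI_d)$. The pairs $(V,0)$ give $\partial_bH_{ac}=\partial_aH_{bc}$. Since $d\ge2$, for any $b$ and $i$ we can choose $a=c\neq b$ in the $i$-th block, which gives $\partial_b\lambda_i=0$. As $\C^*$ is connected, the $\lambda_i$ are constants. As $S$ is invariant under relabelling, they share one value, which we write as $\lambda/n$.

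Fix $y\in\C^*$ and consider $F:=S(\cdot,y)-\lambda\DS(\cdot,y)$ on the connected open set $O:=(\R^d\setminus\{y_1,\dots,y_n\})^n$. By \eqref{eq:H}, $F$ is locally constant wherever the $n!$ assignment costs are distinct. The difference between the costs of $\pi$ and $\pi'\neq\pi$ is analytic on $O$, and it is non-zero near $x=\pi y$. Hence the clouds with distinct costs are dense, and a segment in $O$ joining two of them contains only finitely many other clouds. Being continuous, $F$ is constant on every ball in $O$, and so on $\C$. Therefore $S(x,y)=S(y,y)+\lambda\DS(x,y)$, which extends to all clouds by continuity. Comparing clouds of $n$ and $nn'$ points shows that $\lambda$ does not depend on $n$. The identity extends to $\M\times\M$ by density, and $\lambda\ge0$ by \eqref{eq:nonneg}.
\end{proof}

Together with Theorem~\ref{thm:W2}, this settles all strictly convex analytic costs that depend only on the distance.

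\begin{corollary}[$p$-Wasserstein barycentres]
Let $d\ge2$ and $s(z,y)=h(|z-y|)$, where $h$ is increasing, strictly convex, and analytic on $(0,\infty)$, with $h(0)=0$. Unless $h(r)$ is a multiple of $r^2$, the continuous consistent scores are $S(\nu,\nu)+\lambda\DS(\mu,\nu)$ with $\lambda\ge0$. In particular, this holds for $\DS=W_p^p$ with $p\in(1,\infty)\setminus\{2\}$.
\end{corollary}

\begin{proof}
We verify the linear independence in Assumption~\ref{asm:s}$(ii)$. With $z-y=re$ and $|e|=1$, a linear relation with coefficients $c\in\R$, $\xi\in\R^d$, and a symmetric matrix $A$ reads
\[
c+h'(r)\,\xi\cdot e+\Big(h''(r)-\frac{h'(r)}r\Big)e^\top Ae+\frac{h'(r)}r\operatorname{tr}A=0\,.
\]
The part that is odd in $e$ gives $\xi=0$. As $h$ is not quadratic, $h''(r)\ne h'(r)/r$ for some $r$, and so $A=\alpha I$. If $\alpha\ne0$, the radial function $h(|\cdot|)$ has constant Laplacian off the origin and is bounded near it, which makes it quadratic. Hence $\alpha=0$, and then $c=0$.
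\end{proof}

\section{Applications}\label{sec:app}

In this section $\phi=|\cdot|^2$.

\subsection{Elicitable features of the Wasserstein barycentre}

One often wishes to forecast only a feature of the barycentre, such as a variance or the Expected Shortfall of a portfolio. On the real line, the Expected Shortfall of the barycentre is the average of the Expected Shortfalls of the $\nu_k$, and so it is elicitable. In general, a feature has finite elicitation complexity, with respect to identifiable functionals, if it is a function of an elicitable functional with values in some $\R^k$ whose level sets are each described by $k$ moment conditions \cite{FK}. We only use the following consequence of this property.

\begin{definition}[Finite complexity]
A map $\Gamma\colon\M\to\R$ has \emph{finite complexity} if there is $k\in\mathbb N$ such that the following holds. For every population $P$ with a unique barycentre $\mu$, there is a map $J\colon\M\to\R^k$ such that $\Gamma(\mu')=\Gamma(\mu)$ whenever $\mu'$ is the unique barycentre of a population $P'$ with $\int J\,dP'=\int J\,dP$.
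\end{definition}
The map $J$ may depend on $P$ and need not be continuous. Every function of the mean has finite complexity, with $J(\nu)=m_\nu$.

\begin{theorem}[Features of finite complexity]\label{thm:complexity}
Let $d\ge2$. A continuous map $\Gamma\colon\M\to\R$ has finite complexity if and only if $\Gamma(\mu)$ depends on $\mu$ only through $m_\mu$.
\end{theorem}

\begin{proof}
Let $\Gamma$ have finite complexity. We append the constant $1$ and the mean to every $J$, which then has $\ell:=k+d+1$ components. Fix $n$ with $(n-1)(d-1)>\ell$, and a cloud $x$ in general position, meaning that no three of its points are collinear. We claim that
\begin{equation}\label{eq:claim}
\Gamma=\Gamma(x)\text{ on a non-empty relatively open subset of }x+\C_0\,.
\end{equation}
This implies the theorem. By \eqref{eq:claim}, $\Gamma$ takes only countably many values on the clouds in general position with a given mean $m$. A segment between two of these contains only finitely many other clouds, so the continuous map $\Gamma$ is constant on it. By density, $\Gamma=\Gamma(\delta_m)$ on all clouds with mean $m$. Letting $n\to\infty$ gives $\Gamma(\mu)=\Gamma(\delta_{m_\mu})$ on $\M$.

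To prove \eqref{eq:claim}, let $N$ be the ball of Lemma~\ref{lem:bar} around $x$. Let $\Delta\ni x$ be an open simplex with vertices $e^0,\dots,e^{nd}\in N$ that consists of clouds in general position. Call $y$ \emph{generic for} $x'$ if the $n!$ numbers $\ip{x'}{\pi y}$ are distinct, and in that case let $y[x']$ be the relabelling of $y$ in $K(x')$. Let $\mathcal W$ be the compact set of affine subspaces of $\C$ that pass through $x$ and have codimension $\ell$.

\emph{Step 1: for each $W\in\mathcal W$ there are $x^0,\dots,x^\ell\in W\cap\Delta$ and a finite set $\Y$ of clouds, generic for $x$ and all $x^q$, such that for $\xi^0,\dots,\xi^\ell\in\C_0$}
\begin{equation}\label{eq:indep}
\sum_{q=0}^\ell\ip{\xi^q}{y[x^q]}=0\ \text{ for all }y\in\Y\qquad\Longrightarrow\qquad\xi^0=\dots=\xi^\ell=0\,.
\end{equation}
Call a pair $\{i,j\}$ \emph{rigid} if the line spanned by $x_i'-x_j'$ is the same for all $x'\in W\cap\Delta$, and \emph{moving} otherwise. A spanning tree of rigid pairs would confine $W$ to a subspace of codimension $(n-1)(d-1)>\ell$. So the graph of rigid pairs is disconnected, and its complement, the graph of moving pairs, is connected. For almost every choice of $x^0,\dots,x^\ell\in W\cap\Delta$, no vector $x_i^q-x_j^q$ with $\{i,j\}$ moving is parallel to the difference of two points of any $x^{q'}$ with $q'\ne q$. Fix such a choice. As the conditions in \eqref{eq:indep} are linear in finitely many unknowns, it suffices to prove \eqref{eq:indep} with $\Y$ replaced by the dense set of all clouds that are generic for $x$ and all $x^q$.

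Fix $q$ and a moving pair $\{i,j\}$ with transposition $\tau$. We first construct a cloud $y$ for which the optimal assignments to $x^q$ are exactly the identity and $\tau$. Let $L$ be the line through $x_i^q$ and $x_j^q$, and let $h:=\operatorname{dist}(\cdot,L)^2+\eta|\cdot|^2$. Put $y_i=y_j:=\eta(x_i^q+x_j^q)$, and $y_l:=\nabla h(x_l^q)$ for the other indices. By general position, for small $\eta>0$ we have
\[
h(x^q_{l'})\ge h(x^q_l)+y_l\cdot(x^q_{l'}-x^q_l)\,,
\]
with equality exactly when $l=l'$ or $\{l,l'\}=\{i,j\}$. Summing along a permutation shows that $y$ is as required.

Near this cloud, the relabelling $y[x^q]$ equals $y$ on one side of the hyperplane
\[
\Pi:=\big\{y:(y_i-y_j)\cdot(x_i^q-x_j^q)=0\big\}\,,
\]
and $\tau y$ on the other side. By our choice of the clouds $x^{q'}$, no hyperplane on which two assignments to some $x^{q'}$ with $q'\ne q$ are tied coincides with $\Pi$. Near a suitable point of $\Pi$, all other terms in \eqref{eq:indep} are therefore linear in $y$. Since the sum vanishes on both sides of $\Pi$, the linear form $\ip{\xi^q}{y-\tau y}$ is zero, that is, $\xi^q_i=\xi^q_j$. The moving pairs form a connected graph and $\xi^q$ has mean zero, so $\xi^q=0$.

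\emph{Step 2: one set $\Y$ serves all $W$.} The relabellings in \eqref{eq:indep} do not change when each $x^q$ varies in a small open set, and all subspaces near $W$ meet these open sets. Cover $\mathcal W$ by finitely many such neighbourhoods, and let $\Y$ be the union of the corresponding finite sets. Every $y\in\Y$ is generic for $x\in W$, and hence for almost every point of $W$. So for each $W\in\mathcal W$ we can choose $x^0,\dots,x^\ell\in W\cap\Delta$ for which all of $\Y$ is generic and \eqref{eq:indep} holds.

\emph{Step 3: proof of \eqref{eq:claim}.} For small $t>0$, let $P_t$ give weight $t$ to each $y[x]$ with $y\in\Y$, and positive weights to the vertices $e^l$, such that the weighted average of these clouds is $x$. By Lemma~\ref{lem:bar}, its unique barycentre is $\mu_x$. Let $J_t$ be the associated map. The vectors $\sum_l\beta_le^l$ with $\sum_l\beta_lJ_t(e^l)=0$ form a subspace of codimension at most $\ell$. It contains $W_t-x$ for some $W_t\in\mathcal W$. Along a sequence $t\to0$ we have $W_t\to W$. Choose $x^0,\dots,x^\ell$ for $W$ as in Step 2, and points $x_t^q\in W_t$ with $x_t^q\to x^q$.

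Change the vertex weights of $P_t$ by the vector $\beta$ that corresponds to $x_t^q-x$. This leaves the integral of $J_t$ unchanged. The new vertex weights converge to the barycentric coordinates of $x^q$, so for small $t$ we obtain a population $P_t^q$. For a weight vector $w$ on the vertices and $\Y$, define
\[
A^qw:=\sum_lw_l\,e^l+\sum_{y\in\Y}w_y\,y[x^q]\,.
\]
At the weights of $P_t^q$ this equals $x_t^q+O(t)$. By Lemma~\ref{lem:bar} with $\bar x=x^q$, we can fix $t$ so small that, for each $q$, every population with weights $w$ near those of $P_t^q$ has the unique barycentre $\mu_{A^qw}$.

Let $Z$ be the space of signed weight vectors that annihilate $J_t$. Since $J_t$ contains the mean, $A^qZ\subset\C_0$ and the barycentre of $P_t^q$ lies in $x+\C_0$. If $A^qZ=\C_0$ for some $q$, then perturbing $P_t^q$ within $Z$ proves \eqref{eq:claim}. Otherwise, for every $q$ there is a non-zero $\xi^q\in\C_0$ orthogonal to $A^qZ$. On $\Y$, each of the $\ell+1$ functions $y\mapsto\ip{\xi^q}{y[x^q]}$ is then a linear combination of the $\ell$ components of $J_t$. These functions are thus linearly dependent, which contradicts \eqref{eq:indep}.
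\end{proof}

In particular, for $d\ge2$, no entry of the covariance matrix of the barycentre has finite complexity, and neither does the Expected Shortfall of any non-zero portfolio under the barycentre.

\subsection{Worst-case portfolio risk}

The divergences $\DD_\Phi$ provide asymmetric ambiguity sets that remain tractable in any dimension. Let $\gamma\colon(0,1)\to[0,\infty)$ be bounded and non-decreasing with integral one, and let $H_\gamma(Z):=\int_0^1\gamma(u)Q_Z(u)\,du$ be the corresponding distortion risk measure, where $Q_Z$ is the quantile function of $Z$. Its worst case over univariate Wasserstein and BW balls is derived in \cite{BPV} and \cite{PV}. We consider a portfolio $a\in\R^d\setminus\{0\}$ and a reference model $X\sim\mu$ with mean $m$ and standard deviation $\sigma>0$. For $\Phi$ as in Theorem~\ref{thm:W2}, with convex conjugate $\Phi^*$, set
\[
(b,\kappa):=\nabla\Phi(m,\sigma)\,,\qquad c:=H_\gamma(a\cdot X)-a\cdot m\,,\qquad\varsigma^2:=\int_0^1(\gamma(u)-1)^2\,du\,.
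\]

\begin{theorem}[Worst-case portfolio risk]
For $\ep>0$, the supremum of $H_\gamma(a\cdot Y)$ over all $Y\sim\nu\in\M$ with $\DD_\Phi(\mu,\nu)\le\ep$ equals
\[
\inf_{t>0}\ \frac1t\left[\ep+\Phi^*\Big(b+ta,\ \sqrt{\kappa^2+2t\kappa c/\sigma+t^2|a|^2\varsigma^2}\,\Big)-\Phi^*(b,\kappa)\right].
\]
\end{theorem}

\begin{proof}
Realise $X$ on a space that carries an independent uniform random variable. By Lemma~\ref{lem:convex}, the feasible distributions are the laws of the vectors $Y$ with $B_\Theta(Y,X)\le\ep$. With $G:=b+\kappa\hat X$, we have
\[
B_\Theta(Y,X)=\Theta(Y)-\E[G\cdot Y]+\Phi^*(b,\kappa)\,.
\]
Moreover, $H_\gamma(a\cdot Y)$ is the maximum of $\E[\gamma(U)\,a\cdot Y]$ over uniform random variables $U$. For fixed $U$ we maximise a non-zero linear functional under one convex constraint, which $Y=X$ satisfies strictly. By Lagrangian duality with multiplier $1/t$, the value is
\[
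\inf_{t>0}\ \frac1t\Big[\ep-\Phi^*(b,\kappa)+\sup_Y\big\{\E[G_t\cdot Y]-\Theta(Y)\big\}\Big]\,,\qquad G_t:=G+t\gamma(U)a\,.
\]
By the Cauchy-Schwarz inequality, the inner supremum is $\Phi^*$ evaluated at the mean and the standard deviation of $G_t$. The mean is $b+ta$, and the variance is
\[
\kappa^2+2t\kappa\operatorname{Cov}\big(\gamma(U),a\cdot X\big)/\sigma+t^2|a|^2\varsigma^2\,.
\]
We have $\kappa\ge0$, and $\Phi^*$ is non-decreasing in its last variable on $[0,\infty)$. Hence, for all $t$ simultaneously, the bracket is largest when $U$ is comonotonic with $a\cdot X$. The covariance then equals $c$.
\end{proof}

For $\Phi(m,\sigma)=|m|^2+\sigma^2$ the formula reduces to the known Wasserstein bound $H_\gamma(a\cdot X)+|a|\sqrt{\ep(1+\varsigma^2)}$.

\begin{thebibliography}{99}\small

\bibitem{AF} J.~Abernethy and R.~Frongillo, \emph{A characterization of scoring rules for linear properties}, in Proceedings of the 25th Conference on Learning Theory, 2012.

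\bibitem{AC} M.~Agueh and G.~Carlier, \emph{Barycenters in the Wasserstein space}, SIAM J. Math. Anal., 43 (2011), pp.~904--924.

\bibitem{BGW} A.~Banerjee, X.~Guo, and H.~Wang, \emph{On the optimality of conditional expectation as a Bregman predictor}, IEEE Trans. Inform. Theory, 51 (2005), pp.~2664--2669.

\bibitem{BPV} C.~Bernard, S.~M. Pesenti, and S.~Vanduffel, \emph{Robust distortion risk measures}, Math. Finance, 34 (2024), pp.~774--818.

\bibitem{CE} G.~Carlier and I.~Ekeland, \emph{Matching for teams}, Econom. Theory, 42 (2010), pp.~397--418.

\bibitem{CJ} G.~Carlier and C.~Jimenez, \emph{On Monge's problem for Bregman-like cost functions}, J. Convex Anal., 14 (2007), pp.~647--655.

\bibitem{FZ} T.~Fissler and J.~F. Ziegel, \emph{Higher order elicitability and Osband's principle}, Ann. Statist., 44 (2016), pp.~1680--1707.

\bibitem{FK} R.~Frongillo and I.~A. Kash, \emph{Elicitation complexity of statistical properties}, Biometrika, 108 (2021), pp.~857--879.

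\bibitem{Gneiting} T.~Gneiting, \emph{Making and evaluating point forecasts}, J. Amer. Statist. Assoc., 106 (2011), pp.~746--762.

\bibitem{GGM} A.~Gonz\'alez-Sanz, M.~Groppe, and A.~Munk, \emph{Nonlinear inverse optimal transport: identifiability of the transport cost from its marginals and optimal values}, arXiv:2312.05843, 2023.

\bibitem{Li} W.~Li, \emph{Transport information Bregman divergences}, Inf. Geom., 4 (2021), pp.~435--470.

\bibitem{MS} P.~Milgrom and I.~Segal, \emph{Envelope theorems for arbitrary choice sets}, Econometrica, 70 (2002), pp.~583--601.

\bibitem{Osband} K.~H. Osband, \emph{Providing Incentives for Better Cost Forecasting}, PhD thesis, University of California, Berkeley, 1985.

\bibitem{PZ} V.~M. Panaretos and Y.~Zemel, \emph{An Invitation to Statistics in Wasserstein Space}, Springer, 2020.

\bibitem{Patton} A.~J. Patton, \emph{Comparing possibly misspecified forecasts}, J. Bus. Econom. Statist., 38 (2020), pp.~796--809.

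\bibitem{PV} S.~M. Pesenti and S.~Vanduffel, \emph{Optimal transport divergences induced by scoring functions}, arXiv:2311.12183, 2023.

\bibitem{PM} A.~Petersen and H.-G. M\"uller, \emph{Fr\'echet regression for random objects with Euclidean predictors}, Ann. Statist., 47 (2019), pp.~691--719.

\bibitem{PPT} G.~Peyr\'e, C.~Poon, and O.~Tron, \emph{Second-order geometry of optimal transport: cost identifiability and stability}, arXiv:2604.22670, 2026.

\bibitem{RW} C.~Rankin and T.-K.~L. Wong, \emph{Bregman-Wasserstein divergence: geometry and applications}, arXiv:2302.05833, 2023.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Savage} L.~J. Savage, \emph{Elicitation of personal probabilities and expectations}, J. Amer. Statist. Assoc., 66 (1971), pp.~783--801.

\bibitem{TY} A.~Takatsu and T.~Yokota, \emph{Cone structure of $L^2$-Wasserstein spaces}, J. Topol. Anal., 4 (2012), pp.~237--253.

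\end{thebibliography}

\end{document}
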